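# Eigenvalue conditions for integer convexity and the complexity of its recognition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the eigenvalues of the Hessian can guarantee that a quadratic function is integrally convex on $\mathbf Z^n$, and how difficult the property is to decide once they no longer do so.

We give a sufficient condition involving only $n$, the trace and the two extreme eigenvalues, and we prove that it is exact for every convex, orthogonally invariant set of positive definite matrices. In particular, the best bound on the condition number is $\kappa_n=(\sqrt n+1)/(\sqrt n-1)$, so that the bound 4 stated by Favati and Tardella fails for every $n\ge3$. We also obtain sharp bounds that do not depend on $n$.

We then prove that recognizing integrally convex quadratic functions is $\Pi_2^p$-complete. For positive definite matrices with condition number at most $\kappa_n+n^{-c}$, where $c>0$ is fixed, the problem is NP-complete if $c\ge3/2$ and $\Pi_2^p$-complete if $c<3/2$.

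**Key words:** Integer convexity, quadratic function, condition number, polynomial hierarchy.

## 1. Introduction and notations

Integrally convex functions were introduced by Favati and Tardella [2] and are now a basic class of discrete convex analysis (see [9]). The convexity of a quadratic function can be read from the eigenvalues of its matrix, and it is natural to ask how much of this survives on the integers.

Two sufficient conditions are stated in [2]: diagonal dominance (Proposition 4.5), and a condition number at most 4 (Proposition 4.8). We shall see that the second is incorrect for $n\ge3$. The best valid eigenvalue condition that we know is due to Moriguchi, Murota, Tamura and Tardella [8, Section 7], who show that a condition number at most $(n+3)/(n-1)$ implies a stronger property, discrete midpoint convexity. Tamura and Tsurumi [11] showed that diagonal dominance characterizes the quadratic functions with another stronger property, directed discrete midpoint convexity.

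It is observed in [2] that the integer convexity of a quadratic function reduces to finitely many inequalities, but to our knowledge the complexity of checking them has not been studied. The closest result is that of Iwamasa [5], who proved that testing the M-convexity of a quadratic function in 0-1 variables is coNP-complete if infinite coefficients are allowed, and polynomial otherwise. For ordinary convexity on $\mathbf R^n$, hardness begins at degree four [1].

In section 3 we determine the best eigenvalue condition among those that define a convex set of positive definite matrices, as the bounds on the condition number do. We also give two conditions for smooth functions. In section 4 we show that the recognition problem is complete for the second level of the polynomial hierarchy, and we locate the condition numbers at which it passes from trivial to NP-complete and then to $\Pi_2^p$-complete.

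We now fix the notations. Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, $e^i$ is the $i$-th unit vector and $\mathbf 1$ is a vector of ones. A discrete rectangle $X$ is a product of intervals of $\mathbf Z$, possibly unbounded. For $x\in\operatorname{co}X$ let $N(x)=\{y\in\mathbf Z^n:\|x-y\|_\infty<1\}$. The extension $\bar f(x)$ of $f:X\to\mathbf R$ is the least value of $\sum\alpha_yf(y)$ over the convex combinations $x=\sum\alpha_yy$ of points of $N(x)$. The function $f$ is *integrally convex* if $\bar f$ is convex. By [2, Proposition 3.3], this holds if and only if

$$\bar f(y+z/2)\le\tfrac12\big(f(y)+f(y+z)\big)\qquad\text{whenever } y,\ y+z\in X,\ \|z\|_\infty=2. \tag{1}$$

Given a symmetric matrix $C$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$, we write $q(x)=x^TCx$. We call $C$ integrally convex if $q$ is integrally convex on $\mathbf Z^n$. If $C$ is positive definite, we set

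$$\kappa(C)=\frac{\lambda_n}{\lambda_1},\qquad t=t(C)=\frac{\lambda_n-\lambda_1}{\lambda_1},\qquad T=T(C)=\sum_{i=1}^n\frac{\lambda_i-\lambda_1}{\lambda_1}.$$

None of these notions changes when $C$ is multiplied by a positive number. Finally, for real $\nu>1$ and $a>0$, let

$$\kappa_\nu=\frac{\sqrt\nu+1}{\sqrt\nu-1},\qquad h(a)=\frac{(1+a)^2}{a}.$$

Note that $\kappa_\nu$ decreases with $\nu$ and that $h(a)\ge h(1)=4$.

## 2. Integer convexity of quadratic functions.

For $z\in\mathbf Z^n$ let $S(z)$ be the set of vectors in $\{0,\pm1\}^n$ that are congruent to $z$ modulo 2.

**Definition 2.1**

A vector $z\in\mathbf Z^n$ with $\|z\|_\infty=2$ is an *obstruction* for $C$ if $q(z)<q(s)$ for every $s\in S(z)$.

The next lemma makes explicit the minimum that appears in [2, Remark 4.2].

**Lemma 2.1**

The function $f(x)=x^TCx+d^Tx$ is integrally convex on a discrete rectangle $X$ if and only if no difference of two points of $X$ is an obstruction for $C$.

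Proof:

Let $y$ and $z$ be as in (1) and set $x=y+z/2$. Then $N(x)=\{x+s/2:s\in S(z)\}$, and

$$f(x+s/2)=f(x)+\nabla f(x)^Ts/2+q(s)/4.$$

The linear term vanishes in any convex combination that represents $x$. Hence $\bar f(x)\ge f(x)+\frac14\min_{S(z)}q$. Equality is attained by giving weight $1/2$ to a minimizer $s$ and to $-s$. The right-hand side of (1) equals $f(x)+q(z)/4$, and the assertion follows. ∎

**Example 2.1**

The matrix

$$C=\begin{pmatrix}19&-10&-10\\-10&40&0\\-10&0&40\end{pmatrix}$$

has eigenvalues $40$ and $(59\pm\sqrt{1241})/2$, so that $\kappa(C)<3.97$. However, $q(2,1,1)=76$ and $q(0,\pm1,\pm1)=80$. Thus $C$ is not integrally convex, contrary to [2, Proposition 4.8]. The error lies in the proof of [2, Lemma 4.7], where a sum over the pairs of vertices of a cube is evaluated as if each difference vector occurred only once.

Every $z\in\mathbf Z^n$ with $\|z\|_\infty=2$ can be written uniquely as

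$$z=s+2w, \tag{2}$$

where $s,w\in\{0,\pm1\}^n$ have disjoint supports. We set $m=\|s\|^2$ and $k=\|w\|^2$. Then $s\in S(z)$, $k\ge1$ and $m+k\le n$. The following lemma is a form of Wielandt's inequality (see [3, Section 7.4]).

**Lemma 2.2**

Let $\lambda_1=1$, $B=C-I$ and $a=w^TBw/k$. If $q(z)<q(s)$, then $m>0$, $a>0$ and

$$\frac mk\,(t-a)>h(a). \tag{3}$$

In particular, $\kappa(C)>\kappa_{1+m/k}$.

Proof:

We have

$$q(z)-q(s)=4(s+w)^TCw=4\big(k(1+a)+s^TBw\big), \tag{4}$$

so that $|s^TBw|>k(1+a)$. The eigenvalues of $B$ lie in $[0,t]$, and so $tB-B^2$ is positive semidefinite. Therefore

$$\|Bw-aw\|^2=\|Bw\|^2-ka^2\le ka(t-a).$$

Since $s^Tw=0$, the Cauchy–Schwarz inequality gives

$$k^2(1+a)^2<\big(s^T(Bw-aw)\big)^2\le mka(t-a).$$

This proves that $m$ and $a$ are positive and that (3) holds. With $\nu=1+m/k$, inequality (3) reads $(\nu-1)t>\nu a+2+1/a$. The right-hand side is at least $2\sqrt\nu+2$. Hence $t>2/(\sqrt\nu-1)$, that is, $\kappa(C)>\kappa_\nu$. ∎

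## 3. Eigenvalues and integer convexity.

We say that a positive definite matrix satisfies *condition* (S) if there is no $a>0$ such that

$$(n-1)(t-a)>h(a)\qquad\text{and}\qquad T-a>h(a). \tag{5}$$

After multiplication by $a$, both inequalities are quadratic in $a$. Thus (S) only asks that two explicit open intervals, possibly empty, be disjoint.

**Proposition 3.1**

A positive definite matrix that satisfies (S) is integrally convex.

Proof:

Let $\lambda_1=1$ and suppose that $z=s+2w$ is an obstruction. We shall find a solution of (5). With the notations of lemma 2.2 we have $m/k\le n-1$, and hence

$$(n-1)(t-a)>h(a). \tag{6}$$

Set $\|x\|_B=(x^TBx)^{1/2}$, and let $\rho$ be the minimum of $\|\cdot\|_B$ on $S(z)$. The vectors of $S(z)$ have squared length $m$, while $\|z\|^2=m+4k$. The definition of an obstruction therefore gives

$$\|z\|_B^2+4k<\rho^2. \tag{7}$$

Let $J$ be the support of $s$. The mean of $\|\cdot\|_B^2$ over $S(z)$ is $\sum_{j\in J}b_{jj}$. The vectors $e^j$, $j\in J$, and $w/\sqrt k$ are orthonormal, and $B$ is positive semidefinite with trace $T$. Thus

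$$\rho^2\le\sum_{j\in J}b_{jj}\le T-a. \tag{8}$$

Assume first that $a\ge1$. From (6) we get $(n-1)(t-1)>4$, and from (7) and (8) we get $T-1>4$. Hence the number 1 solves (5).

Assume now that $a<1$. By (7), $\rho>2\sqrt k>2\sqrt{ka}$, so the triangle inequality gives

$$\|z\|_B\ge\|s\|_B-2\|w\|_B\ge\rho-2\sqrt{ka}>0.$$

Substituting in (7) we obtain $\rho\sqrt{ka}>k(1+a)$, and hence $\rho^2>k\,h(a)\ge h(a)$. By (6) and (8), $a$ solves (5). ∎

We denote by $\mathcal O(C)$ the convex hull of the matrices $U^TCU$, with $U$ orthogonal.

**Proposition 3.2**

If a positive definite matrix $C$ does not satisfy (S), then $\mathcal O(C)$ contains a matrix $C'$ that is not integrally convex. Furthermore, $C'$ can be chosen with nonpositive off-diagonal entries, $t(C')\le t(C)$ and $T(C')=T(C)$.

Proof:

Let $\lambda_1=1$ and let $a$ solve (5). Define

$$\beta=\min\Big\{t-a,\ \frac{T-a}{n-1}\Big\},\qquad\gamma=\frac{T-a-\beta}{n-2},$$

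where we take $\gamma=\beta$ if $n=2$. Then $(n-1)\beta>h(a)$ and $\gamma\ge\beta$. Let

$$u=(0,1,\dots,1)/\sqrt{n-1},\qquad v=\sqrt a\,e^1-\sqrt\beta\,u,$$

and let $\Pi$ be the orthogonal projector onto $\{e^1,u\}^\perp$. We take

$$C'=I+vv^T+\gamma\,\Pi .$$

Its off-diagonal entries are $-\sqrt{a\beta/(n-1)}$ in the first row and column, and $(\beta-\gamma)/(n-1)$ elsewhere. All of them are nonpositive.

Let $z=(2,1,\dots,1)$. Every $s\in S(z)$ is orthogonal to $e^1$, and so $s^TC's\ge(n-1)(1+\beta)$. On the other hand,

$$z^TC'z=(n-1)(1+\beta)+4\Big(1+a-\sqrt{(n-1)a\beta}\Big).$$

The last bracket is negative because $(n-1)\beta>h(a)$. Thus $z$ is an obstruction for $C'$.

The spectrum of $C'-I$ is $(0,\gamma,\dots,\gamma,a+\beta)$. If $n=2$, this is the spectrum of $C-I$, and the proof is complete. Let $n\ge3$. The set $\mathcal O(C-I)$ is orthogonally invariant and contains every convex combination of diagonal matrices whose entries are permutations of the spectrum of $C-I$. Averaging the middle $n-2$ eigenvalues, or the last $n-1$, we obtain the spectra

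$$\Big(0,\frac{T-t}{n-2},\dots,\frac{T-t}{n-2},\,t\Big)\qquad\text{and}\qquad\Big(0,\frac T{n-1},\dots,\frac T{n-1}\Big).$$

For either value in the definition of $\beta$ we have $T/(n-1)\le a+\beta\le t$. Hence the spectrum of $C'-I$ lies on the segment joining these two vectors. It follows that $C'\in\mathcal O(C)$, $t(C')\le t$ and $T(C')=T$. ∎

Propositions 3.1 and 3.2 give at once the following characterization.

**Corollary 3.2.1**

Let $\mathcal K$ be a convex set of positive definite matrices that is invariant under orthogonal similarity. Then all the matrices of $\mathcal K$ are integrally convex if and only if all of them satisfy (S).

**Corollary 3.2.2**

Each of the following conditions implies that a positive definite matrix is integrally convex:

(i) $\lambda_n\le\kappa_n\lambda_1$;

(ii) $\sum_i(\lambda_i-\lambda_1)\le(2+2\sqrt2)\,\lambda_1$;

(iii) $(\lambda_n-\lambda_1)\sum_i(\lambda_i-\lambda_1)\le\lambda_1^2$.

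The constants in (i) and (ii) are best possible for every $n\ge2$. The constant 1 in (iii) is the best one that is valid for all $n$.

Proof:

System (5) can be written as

$$(n-1)t>na+2+1/a,\qquad T>2a+2+1/a .$$

The first inequality implies $t>2/(\sqrt n-1)$, and the second implies $T>2+2\sqrt2$. Together they imply $t>a$ and $T>1/a$, whence $tT>1$. Each of (i)–(iii) therefore implies (S).

To prove sharpness it is enough, by proposition 3.2, to exhibit spectra for which (5) is solvable. Every pair with $0<t\le T\le(n-1)t$ comes from some spectrum. For (i), take any $t>2/(\sqrt n-1)$, $T=(n-1)t$ and $a=1/\sqrt n$. For (ii), take any $T>2+2\sqrt2$, $t=T$ and $a=1/\sqrt2$. For (iii), take $a$ small, $t=a+a^2$, $T=2a+3+1/a$ and $n$ sufficiently large. Then $tT$ tends to 1 as $a$ tends to 0. ∎

**Remark 3.1**

We have $\kappa_2=3+2\sqrt2$ and $\kappa_3=2+\sqrt3<4$, so the bound of [2] is valid only for $n=2$. For large $n$, $\kappa_n-1$ is asymptotic to $2/\sqrt n$, whereas the bound of [8] allows only $4/(n-1)$.

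By lemma 2.2 with $w=e^i$, condition (i) implies diagonal dominance. Conditions (ii) and (iii) do not. For example, (ii) shows that $\|x\|^2+(v^Tx)^2$ is integrally convex for every real vector $v$ with $\|v\|^2\le2+2\sqrt2$. For $v=(1,(n-1)^{-1/2},\dots,(n-1)^{-1/2})$, the first row has diagonal entry 2 and off-diagonal sum $\sqrt{n-1}$.

Condition (i) extends without loss to smooth functions, and (ii) extends with a smaller constant. The proof below uses the directed rounding of [11] and the standard comparison of random signs with Gaussian variables (see [7, Section 4.2]).

**Proposition 3.3**

A twice continuously differentiable function $f:\mathbf R^n\to\mathbf R$ is integrally convex on $\mathbf Z^n$ in each of the following cases:

(i) $\nabla^2f(x)$ is positive definite, with condition number at most $\kappa_n$, for every $x$;

(ii) for some $\mu>0$ and every $x$, the matrix $\nabla^2f(x)-\mu I$ is positive semidefinite with trace at most $8\mu/\pi$.

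Proof:

We verify (1) for $z=s+2w$, setting $x=y+z/2$.

(i) The points $y+w$ and $y+s+w$ belong to $N(x)$ and have midpoint $x$. Moreover,

$$f(y+z)+f(y)-f(y+s+w)-f(y+w)=\int_0^1\!\!\int_0^1(s+w)^T\,\nabla^2f\big(y+\alpha(s+w)+\beta w\big)\,w\ d\alpha\,d\beta .$$

The integrand is nonnegative by (4) and lemma 2.2.

(ii) The function $g=f-\frac\mu2\|\cdot\|^2$ is convex and has a bounded Hessian. Let $G$ be a standard Gaussian vector on the support of $s$, and let $\varepsilon$ be its vector of signs. Then $\varepsilon/2=\mathbb E\big[\sqrt{\pi/8}\,G\mid\varepsilon\big]$. For $\tau>0$, the derivative of $\mathbb E\,g(x+\sqrt\tau\,G)$ is half the expected trace of a principal submatrix of $\nabla^2g$, and hence is at most $4\mu/\pi$. By Jensen's inequality,

$$\mathbb E\,g(x+\varepsilon/2)\le\mathbb E\,g\big(x+\sqrt{\pi/8}\,G\big)\le g(x)+\mu/2 .$$

Therefore

$$\bar f(x)\le\mathbb E\,f(x+\varepsilon/2)\le f(x)+\frac\mu2\Big(1+\frac m4\Big)\le f(x)+\frac\mu8\|z\|^2 .$$

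By the convexity of $g$, the last expression is at most $\frac12(f(y)+f(y+z))$. ∎

## 4. Recognition of integer convexity.

In this section we study the problem

(RIC)  given a rational symmetric matrix $C$, decide whether $C$ is integrally convex.

Bounds on $\kappa(C)$ are understood as promises on the input. By corollary 3.2.2, the answer is always positive when $\kappa(C)\le\kappa_n$.

**Proposition 4.1**

Problem RIC belongs to $\Pi_2^p$. Its restriction to positive definite matrices with $n\ge3$ and $\kappa(C)\le\kappa_{n-1}$ belongs to NP.

Proof:

By lemma 2.1, $C$ is integrally convex if and only if for every $z\in\{0,\pm1,\pm2\}^n$ there is $s\in S(z)$ with $q(s)\le q(z)$. This proves the first assertion.

Let $\kappa(C)\le\kappa_{n-1}$ and let $z=s+2w$ be an obstruction. Lemma 2.2 gives $m/k>n-2$, so that $k=1$ and $m=n-1$. Changing the sign of $z$ if necessary, we have $w=e^i$, and then $c_{ii}+\sum_{j\ne i}c_{ij}s_j<0$ by (4). If some term $c_{ij}s_j$ were nonnegative, this inequality would survive the replacement of $s_j$ by 0. Lemma 2.2 would then apply with $m=n-2$ and give $\kappa(C)>\kappa_{n-1}$.

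Up to sign, the only possible obstructions are therefore the $n$ vectors

$$z^i=2e^i-\sum_{j\ne i}\operatorname{sign}(c_{ij})\,e^j .$$

A certificate of integer convexity consists of vectors $s^i\in S(z^i)$ with $q(s^i)\le q(z^i)$, for $i=1,\dots,n$. ∎

For the lower bounds we consider sentences

$$\forall\,\xi\in\{0,1\}^r\ \ \exists\,\eta:\ \varphi(\xi,\eta), \tag{9}$$

where $\varphi$ is a 3-CNF formula with $p$ clauses. Deciding (9) is $\Pi_2^p$-complete [10,13], and it is NP-complete when $r=0$.

We start from the classical reduction of satisfiability to stable sets [6]. Number the occurrences of literals in $\varphi$ from 1 to $\ell$. Join two occurrences by an edge if they lie in the same clause or are complementary literals of an $\eta$-variable, and let $E$ be the set of edges. Set $\pi_j(\xi)=1$ if occurrence $j$ is a literal of a $\xi$-variable that is false under $\xi$, and $\pi_j(\xi)=0$ otherwise. For $y\in\{0,1\}^{\ell+1}$ define

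$$R_\xi(y)=y_{\ell+1}\Big(p-1-\sum_{j=1}^\ell y_j\Big)+\sum_{\{j,j'\}\in E}y_jy_{j'}+\sum_{j=1}^\ell\pi_j(\xi)\,y_j .$$

**Lemma 4.1**

We have $R_\xi(0)=0$. The minimum of $R_\xi$ is $-1$ if $\varphi(\xi,\cdot)$ is satisfiable, and 0 otherwise.

Proof:

Let $\alpha$ be the stability number of the subgraph induced by $\{j:\pi_j(\xi)=0\}$. Then $\alpha\le p$, with equality exactly when $\varphi(\xi,\cdot)$ is satisfiable.

If $y_{\ell+1}=0$, then $R_\xi(y)\ge0$. If $y_{\ell+1}=1$ and $Y=\{j\le\ell:y_j=1\}$, then

$$R_\xi(y)=p-1-\operatorname{card}\{j\in Y:\pi_j(\xi)=0\}+\operatorname{card}\{e\in E:e\subset Y\}.$$

Deleting one endpoint of each edge inside $Y$ shows that this is at least $p-1-\alpha$. A maximum stable set of the subgraph attains this value. ∎

We now pass to sign variables. Fix an integer $m\ge\max\{\ell+2,8\}$ and, for $s\in\{\pm1\}^m$, set

$$y_j(s)=(1-s_js_m)/2,\qquad j=1,\dots,\ell+1 .$$

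This maps $\{\pm1\}^m$ onto $\{0,1\}^{\ell+1}$, and $y(\mathbf 1)=0$. Each $\pi_j(\xi)$ has the form $0$, $\xi_i$ or $1-\xi_i$. Hence $R_\xi=R_0+\sum_i\xi_iL_i$, where each $L_i$ is a linear form in $y_1,\dots,y_\ell$ with coefficients in $\{0,\pm1\}$.

Let $M=4\ell+1$. Expanding and using $s_m^2=1$, we find a symmetric integer matrix $A$ and integer vectors $g^1,\dots,g^r$, with polynomially bounded entries, such that on $\{\pm1\}^m$

$$s^TAs=8R_0(y(s)),\qquad s^Tg^i=s_m\big(M-4L_i(y(s))\big).$$

Since $M-4L_i(y(s))>0$, for every $s\in\{\pm1\}^m$ and $\xi\in\{0,1\}^r$ we have

$$\min\Big\{s^TAs+2\sum_iu_i\,s^Tg^i\ :\ u\in S(\xi)\Big\}=8R_\xi(y(s))-2M|\xi|, \tag{10}$$

where $|\xi|=\sum_i\xi_i$. Thus the universal variables are represented by the parities of the new variables $u_i$.

Let $n=1+m+r$, and write the points of $\mathbf Z^n$ as $(\zeta,s,u)\in\mathbf Z\times\mathbf Z^m\times\mathbf Z^r$. Set

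$$P(\zeta,s,u)=-\zeta^2+s^TAs+2\sum_iu_i\,s^Tg^i ,$$

and let $\Gamma$ be the sum of the absolute values of the entries of the symmetric matrix of $P$. Given $0<\theta\le1/2$, let $\delta=\theta/\Gamma$ and let $C$ be the matrix of

$$q(\zeta,s,u)=\sum_{j=1}^m(\zeta-s_j)^2+(m+1)\big(\|s\|^2+\|u\|^2\big)+\delta\,P(\zeta,s,u). \tag{11}$$

We call a vector of $\mathbf Z^n$ *shortest* if it minimizes $q$ in its class modulo 2.

**Lemma 4.2**

The matrix $C$ defined by (11) has the following properties.

(i) It is positive definite, $\kappa(C)\le\kappa_{n-r}+\theta$, and all its rows except the first are diagonally dominant.

(ii) If (9) is true, then all shortest vectors belong to $\{0,\pm1\}^n$.

(iii) If $\varphi(\xi,\cdot)$ is unsatisfiable, then $\pm(2,\mathbf 1,-\xi)$ are the only shortest vectors in their class.

In particular, $C$ is integrally convex if and only if (9) is true.

Proof:

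Step 1. Let $\nu=m+1=n-r\ge9$. Without the term $\delta P$, the matrix acts on the plane spanned by $(1,0,0)$ and $(0,\mathbf 1,0)/\sqrt m$ as

$$\begin{pmatrix}m&-\sqrt m\\-\sqrt m&m+2\end{pmatrix},$$

whose eigenvalues are $\nu\pm\sqrt\nu$. Its remaining eigenvalues belong to $\{\nu,\nu+1\}$. The matrix of $\delta P$ has norm at most $\theta$. Hence $C$ is positive definite and

$$\kappa(C)\le\frac{\nu+\sqrt\nu+\theta}{\nu-\sqrt\nu-\theta}=\kappa_\nu+\frac{2\nu\theta}{(\nu-\sqrt\nu)(\nu-\sqrt\nu-\theta)}\le\kappa_\nu+\theta .$$

For $i\ne1$ we have

$$\sum_{j\ne i}|c_{ij}|\le1+\theta\le\tfrac15(m+1-\theta)\le\tfrac15c_{ii}.$$

This proves (i). Note also that $\sum_{j\ne1}|c_{1j}|=m\le\frac{16}{15}(m-\delta)=\frac{16}{15}c_{11}$.

Step 2. Let $z=(\zeta,s,u)$ be a shortest vector and let $D=\|z\|_\infty$. Comparing $z$ with $z\pm2e^i$ we obtain $|(Cz)_i|\le c_{ii}$ for every $i$. By the bounds of step 1,

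$$|z_i|\le1+D/5\quad(i\ne1),\qquad|\zeta|\le1+\tfrac{16}{15}(1+D/5).$$

Thus $D\le1+\frac{16}{15}(1+D/5)$, which gives $D<3$. It follows that $|\zeta|\le2$ and $|z_i|\le1$ for $i\ne1$. Furthermore,

$$q(2,s,u)-q(0,s,u)=4\sum_{j=1}^m(1-s_j)-4\delta, \tag{12}$$

which is positive for $s\in\{0,\pm1\}^m$ unless $s=\mathbf 1$. Hence a shortest vector outside $\{0,\pm1\}^n$ has the form $\pm(2,\mathbf 1,u)$, with $u\in\{0,\pm1\}^r$.

Step 3. Fix $\xi\in\{0,1\}^r$, consider the class of $(0,\mathbf 1,\xi)$, and set

$$K=m+(m+1)(m+|\xi|)-2\delta M|\xi| .$$

By (10), the minimum of $q$ over the vectors of this class that lie in $\{0,\pm1\}^n$ is

$$K+8\delta\min_yR_\xi(y).$$

We have $\mathbf 1^TA\mathbf 1=0$ and $\mathbf 1^Tg^i=M$. By (12), the minimum of $q(2,\mathbf 1,u)$ over $u\in S(\xi)$ is therefore $K-4\delta$, and it is attained only at $u=-\xi$.

By lemma 4.1, the first minimum is $K-8\delta$ if $\varphi(\xi,\cdot)$ is satisfiable, and $K$ otherwise. Together with step 2, this proves (ii) and (iii). In case (ii) there is no obstruction, while in case (iii) the vector $(2,\mathbf 1,-\xi)$ is an obstruction. The last assertion now follows from lemma 2.1. ∎

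**Proposition 4.2**

Problem RIC is $\Pi_2^p$-complete. More precisely, fix $c>0$ and restrict RIC to the positive definite matrices with

$$\kappa(C)\le\kappa_n+n^{-c}. \tag{13}$$

The restricted problem is NP-complete if $c\ge3/2$, and $\Pi_2^p$-complete if $c<3/2$. In both cases hardness holds for integer matrices with polynomially bounded entries in which all rows but one are diagonally dominant.

Proof:

The derivative of $\kappa_\nu$ is $-\nu^{-1/2}(\sqrt\nu-1)^{-2}$. Its absolute value is at least $\nu^{-3/2}$, and it is at most $4\nu^{-3/2}$ for $\nu\ge4$.

Let $c\ge3/2$. For $n\ge3$, inequality (13) implies $\kappa(C)\le\kappa_{n-1}$, so the problem belongs to NP by proposition 4.1. NP-hardness follows from lemma 4.2 with $r=0$ and $\theta=n^{-\lceil c\rceil}$.

Let $c<3/2$. Membership in $\Pi_2^p$ is given by proposition 4.1. Apply lemma 4.2 with $\theta=n^{-2}$ and $m\ge r$. Since $n-r\ge n/2$, we obtain

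$$\kappa(C)\le\kappa_{n-r}+n^{-2}\le\kappa_n+(12r+1)\,n^{-3/2}.$$

We may choose $m$, polynomially bounded in the size of $\varphi$, so that $n^{3/2-c}\ge12r+1$. Then (13) holds, and we have a polynomial reduction from (9).

In both cases $1/\delta$ is a polynomially bounded integer, and $C/\delta$ is an integer matrix with the required properties. ∎

**Remark 4.1**

The obstruction $(2,\mathbf 1,-\xi)$ is a difference of two points of $X=\{0,1,2\}\times\{0,1\}^{n-1}$. By lemma 2.1, the hardness results also hold for integer convexity on this $X$. Up to translations and permutations, it is the smallest $n$-dimensional discrete rectangle on which condition (1) is not vacuous.

A point $x\in\mathbf Z^n$ is a *local minimum point* of $f$ if $f(x)\le f(y)$ for all $y\in\mathbf Z^n$ with $\|x-y\|_\infty=1$. For an integrally convex function such a point is a global minimum point [2, Proposition 3.1]. Asking only for this consequence does not avoid the difficulty.

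**Corollary 4.2.1**

Given a rational positive definite matrix $C$, it is $\Pi_2^p$-hard to decide whether, for every $d\in\mathbf R^n$, all local minimum points of $x^TCx+d^Tx$ on $\mathbf Z^n$ are global.

Proof:

Let $C$ be defined by (11). If (9) is true, the property holds by integer convexity. Otherwise, let $z=(2,\mathbf 1,-\xi)$ be as in lemma 4.2 (iii). The only minimum points of $q(2x-z)$ on $\mathbf Z^n$ are $0$ and $z$, and $\|z\|_\infty=2$. For small $\epsilon>0$, the origin is therefore a local minimum point of $\frac14q(2x-z)-\epsilon x_1$, while $z$ has a smaller value. Up to a constant, this function has the required form. ∎

**Remark 4.2**

Hunkenschröder, Reuland and Schymura [4] call a lattice basis *1-compact* if all Voronoi relevant vectors have coordinates in $\{0,\pm1\}$. By Voronoi's theorem [12], a nonzero vector $z$ is relevant exactly when $\pm z$ are the only shortest vectors in its class modulo 2. Lemma 4.2 thus shows that deciding from the Gram matrix whether a basis is 1-compact is $\Pi_2^p$-hard.

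## 5. Concluding remarks.

For convex, orthogonally invariant sets of positive definite matrices, integer convexity depends only on the dimension, the trace and the two extreme eigenvalues. Immediately beyond the bound $\kappa_n$, recognition becomes intractable. Indeed, by proposition 4.2, unless NP = coNP there is no system of short certificates either for the integer convexity of quadratic functions or for its failure.

Two questions are left open. We have not determined the spectra for which all the matrices $U^TCU$ are integrally convex when their convex combinations are not taken into account. Condition (S) is sufficient for this, but proposition 3.2 does not show that it is necessary. We also do not know the best constant in proposition 3.3 (ii), which lies between $8/\pi$ and $2+2\sqrt2$.
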